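# Infinite Width and Vanishing Step Size Need Not Commute in Partially Over-Parameterized ReLU Networks

Claude

*Autonomous unpublished manuscript*

#### Abstract

Kong studied gradient flow on two-hidden-layer ReLU networks with a narrow first layer and a wide second layer, and asked for a convergence theory with a constant step size. We show that convergence of the flow does not transfer to small step sizes chosen independently of the width. For every fixed first-layer width $h_1\ge2$, we construct three training samples and an event of the random initialization whose probability, though small, is bounded below uniformly for large second-layer width $h_2$. On this event, gradient flow converges linearly to zero loss, and so does gradient descent with any step size below $c/\sqrt{h_2}$. With a small step size $\eta\gg1/\sqrt{h_2}$, gradient descent stays above a fixed positive loss forever, with conditional probability $1-O(1/(\eta\sqrt{h_2}))$. A second choice of labels and event exchanges the two outcomes. The cause is a barrier of thickness about $h_2^{-1/2}$ that training itself creates.

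**Keywords**—Over-parameterization, Rectified Linear Units (ReLU), gradient flow, step size, lower bound.

## I. Introduction

Convergence results for wide networks are often proved for gradient flow and then carried over to gradient descent. For one hidden layer in the neural tangent scaling, the step size needed for this does not depend on the width [2]. Kong [1] considered a *partially over-parameterized* network, whose second hidden layer is wide while the first may have constant width. That work treats gradient flow only, and its first open problem is the extension to a constant step size.

The problem needs some care. If $h_1$ is bounded, a sample can be inactive on the whole first layer forever, with a probability independent of $h_2$ (Proposition 1). So the high-probability guarantee of [1, Theorem 3] cannot hold as stated in that regime. The question that remains is whether gradient descent with a small, width-independent step converges *whenever the flow does*, up to an arbitrarily small probability.

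We make two contributions. First, we answer this question negatively for every fixed $h_1\ge2$, in the model of [1]. On a three-point training set and an event of small but width-independent probability, every gradient flow converges at a width-independent linear rate, while small constant steps fail with conditional probability tending to one. The transition occurs at $\eta=\Theta(h_2^{-1/2})$, and we prove both sides of it. Second, we show that the converse implication fails at the same threshold: for other labels, the flow fails and constant steps succeed.

The technique is to follow the roughly $\sqrt{h_2}$ second-layer neurons whose activation on a sample changes. Fitting that sample adds a cusp to the function computed by the wide layer. Up to half of the slope of the cusp comes from neurons that pile up at the sample. The other half comes from neurons that move a distance of order $h_2^{-1/2}$ away from it, and it is absent at smaller distances. We turn this deficit into a barrier for another sample. The flow is stopped by the barrier, and a longer step jumps over it.

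## II. Related Works

**Wide and partially wide networks.** Du et al. [2] prove convergence for one hidden layer with step size $O(\lambda_0/n^2)$ at all large widths. Nguyen [3] allows narrow layers before one wide layer, in a different parameterization where a trained output layer drives convergence. Littwin et al. [4] derive the infinite-width gradient flow of networks with a finite bottleneck, assuming a twice differentiable activation. Our result shows that for ReLU the limit can depend on how time is discretized.

**Continuous and discrete dynamics.** For a fixed nonsmooth network, the small-step dynamics are described by a differential inclusion [6]. Elkabetz and Cohen [5] bound the discretization error of smooth objectives by the curvature along the flow. Their worst-case example needs steps exponentially small in the time horizon. Zhao et al. [7] separate population gradient flow from finite-batch SGD in a two-unit ReLU model, using sampling noise and long pretraining. Li et al. [8] compare the limits of vanishing smoothing and vanishing step size for the sensitivity of ReLU training. Our separation uses full gradients and fixed data, and it is decided in bounded time. To our knowledge, it is the first in which width alone forces the step size to vanish while the Gram matrix stays bounded.

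**Borrowed ideas.** It is known that a time step can skip microscopic features of a prescribed multiscale energy [9], [10]. Here the small scale is produced by training. We also use the conservation law of homogeneous networks [11], the permanence of inactive neurons on orthogonal inputs [12], and Skorokhod's reflection formula [15].

## III. Preliminaries

### A. Notations

Let $\sigma(x)=\max(x,0)$. The network and loss of [1] are

$$f(x)=\frac{1}{\sqrt{h_1h_2}}\,w^\top\sigma(B\sigma(Ax)),\qquad L=\frac12\sum_i r_i^2,\qquad r_i=y_i-f(x_i).$$

The entries of $w$ are independent uniform signs and are not trained. The rows $A_j$ and $B_p$ are independent Gaussian vectors normalized to unit length. We write $H$ for the Gram matrix of the gradients of the $f(x_i)$ with respect to $W=(A,B)$, and $\lambda_0=\lambda_{\min}(\mathbb E H(0))$.

### B. Problem Definition

A *run with step* $\eta>0$ is gradient descent on $W$ with $\sigma'(0)=0$. The $k$-th iterate is placed at time $k\eta$, and we interpolate linearly. Thus the velocity at time $t$ is computed at the grid time $\bar t=\eta\lfloor t/\eta\rfloor$.

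A *run with step* $0$, or gradient flow, is an absolutely continuous curve such that $-W'$ lies, almost everywhere, in the convex hull of the backpropagated gradients. Here $\sigma'(0)\in[0,1]$ may be chosen separately for each neuron and sample, and we put $\bar t=t$. Such curves exist for all time and include every Clarke subgradient flow [6]. We do not assume uniqueness.

### C. The Training Set

For $s\in\{-1,1\}$ and a constant $y_*\in(0,1]$, take

$$x_1=(1,0,0,0),\quad x_2=(0,1,0,0),\quad x_3=\big(0,-\tfrac12,\tfrac{\sqrt3}2,0\big),\quad y=y_*(s,-s,1).\tag{1}$$

**Proposition 1.** *For these data, $\lambda_0\ge1/(8h_1)$. Nevertheless, with probability at least $2^{-h_1}$, every run has $f(x_1)=0$ at all times.*

So both assumptions of [1] hold when $h_2\gg h_1$.

## IV. Main Result

### A. Theorem of the Step Size Threshold

Given constants $c,C>0$, say that a run *converges* if $L(t)\le Ce^{-ct}$ for all $t\ge0$. Say that it *stalls* if $L(t)\ge y_*^2/2$ for all $t\ge C$.

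**Theorem 2.** *For every $h_1\ge2$ there are $y_*\in(0,1]$ and $p_0,c,C>0$ with the following property. For each $s\in\{-1,1\}$ and $h_2\ge C$, there is an event $\mathcal E$ of the initialization with $P(\mathcal E)\ge p_0$ such that, on the data (1):*

1. *On $\mathcal E$, every run with $0\le\eta\le c/\sqrt{h_2}$ converges if $s=1$ and stalls if $s=-1$.*
2. *For each $0<\eta\le c$, with probability at least $1-C/(\eta\sqrt{h_2})$ conditionally on $\mathcal E$, the run with step $\eta$ stalls if $s=1$ and converges if $s=-1$.*

For $s=1$, it follows that

$$\lim_{h_2\to\infty}\lim_{\eta\downarrow0}P(L\to0\mid\mathcal E)=1,\qquad \lim_{\eta\downarrow0}\lim_{h_2\to\infty}P(L\to0\mid\mathcal E)=0.$$

Any theorem that transfers convergence from the flow to a step $\eta\le c$, with failure probability below $p_0/2$, must therefore require $\eta<2C/\sqrt{h_2}$. This costs $\Omega(\sqrt{h_2})$ iterations per unit of time.

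### B. The Construction

Write $h=h_1$, $m=h_2$, $\varepsilon=(hm)^{-1/2}$ and $\rho=m\varepsilon^2/2=1/(2h)$. We choose constants depending only on $h$, in the following order. First take $v_0\ge10h$ large, and set

$$\kappa_0=2(v_0+1)^2+1,\qquad K=2\pi(3\kappa_0+2v_0+6),\qquad \Delta=K/\rho.$$

Then take $\tau>0$ small, then $M$ large. Finally set $R=2M$ and $y_*=R^{-2}$.

Multiplying $A,B$ by $R$ and the labels by $R^2$ gives the same algorithm, with time and step size divided by $R^2$. **From now on, the initial rows have length $R$ and the labels are $(s,-s,1)$.**

On our event, the first-layer neurons $j\ge3$ are inactive on all samples and never move. Let $b_p=(B_{p1},B_{p2})$, with initial value $b_p^0$. For $a\in\mathbb R^2_{\ge0}$ with polar angle $\theta$, put

$$\chi_p(a)=\sigma'(b_p\cdot a),\qquad g(a)=\varepsilon\sum_pw_pb_p\chi_p(a),\qquad \gamma_j=g_j(e_j)=\varepsilon\sum_pw_p\sigma(b_{pj}).$$

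Then $f(x_i)=g(z_i)\cdot z_i$, where $z_i=(\sigma(A_1\cdot x_i),\sigma(A_2\cdot x_i))$. We name four preactivations:

$$\alpha=A_1\cdot x_1,\qquad \beta=A_1\cdot x_3,\qquad v=A_2\cdot x_2,\qquad q=A_2\cdot x_3.$$

While $\alpha,v>0$ and $A_1\cdot x_2,\,A_2\cdot x_1<0$, we have $z_1=\alpha e_1$, $z_2=ve_2$, and

$$\begin{gathered}\alpha'=r_1\gamma_1,\qquad \beta'=F_1,\qquad v'=V-F_2/2,\qquad q'=F_2-V/2,\\ b_p'=\varepsilon w_p\sum_ir_i\chi_p(z_i)z_i.\end{gathered}\tag{2}$$

Here $V=r_2\gamma_2$, $F_1=r_3g_1(z_3)\sigma'(\beta)$ and $F_2=r_3g_2(z_3)\sigma'(q)$. The quantities $A_2\cdot x_1$ and $A_1\cdot x_2+\beta/2$ are constant. Right-hand sides are evaluated at $\bar t$. For a flow they are convex combinations of such expressions, and all our bounds pass to these combinations.

Define

$$\Psi(a)=|a|-a_1+(s-1)a_2,\qquad \Phi(a)=\Psi(a)+Ka_1(1-\theta/\pi).$$

For a unit vector $a$, let $a^\perp=(-\sin\theta,\cos\theta)$, $Y_p=b_p^0\cdot a/\varepsilon$ and $T_p=b_p^0\cdot a^\perp$. An initialization is *$\delta$-regular* if the following hold.

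- **(R1)** The vectors $(A_1\cdot x_i)_i$ and $(A_2\cdot x_i)_i$ are entrywise within $\delta$ of $(M,-1,M^{-1/2})$ and $(-1,v_0,-\tau)$. Also $A_j\cdot x_i<0$ for all $j\ge3$ and all $i$.
- **(R2)** The vector $g^0(a)=\varepsilon\sum_pw_pb_p^01\{Y_p>0\}$ is within $\delta$ of $\nabla\Phi(a)$ for all $\theta\in[0,\pi/2]$.
- **(R3)** The fraction of the directions of the $b_p^0$ in any arc is within $\delta$ of the normalized length of that arc.
- **(R4)** For all unit $a$, intervals $J\subset[-1/\delta,1/\delta]$ and signs $\omega,\pm$,
$$\varepsilon\,\#\{p:Y_p\in J\}\le|J|+1,\qquad \Big|\varepsilon\sum_{p:\,w_p=\omega,\,Y_p\in J}\sigma(\pm T_p)-\frac{\rho|J|}{2\pi}\Big|\le\delta.$$

Sample 1 is fitted almost at once. This removes the second term of $\Phi$, except in a thin sector next to $e_1$. Sample 2 then pushes $q$ upward, driving sample 3 into that sector. If sample 3 is stopped there, it ends up sharing neuron 1 with sample 1. If it passes, it ends up sharing neuron 2 with sample 2. Exactly one of these two pairings has labels of equal sign.

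### C. Steps of Proof

The following lemmas are proved in Appendix A.

**Lemma 3.** *For each $\delta>0$, the probability of a $\delta$-regular initialization has positive limit inferior as $m\to\infty$.*

In Lemmas 4 and 6–8 we consider a sequence of runs from $\delta$-regular initializations, with $\delta\to0$, $m\to\infty$ and $\eta\to0$. The symbol $o(1)$ refers to this sequence, and the conclusions concern all sufficiently late terms.

Call the second layer *$\kappa$-shaped* if, for all $p$,

$$b_p=b_p^0-\varepsilon w_pd_pe_1+\varepsilon E_p,\qquad |E_p|\le\kappa,\qquad 0\le d_p\le\Delta,$$

where $d_p=0$ if $b^0_{p1}<-\kappa\varepsilon$, and $d_p=\Delta$ if $b^0_{p1}>(\Delta+\kappa)\varepsilon$. Moving each $b_p$ by at most $\kappa'\varepsilon$ leaves such a layer $(\kappa+\kappa')$-shaped.

**Lemma 4.** *Fix $\kappa$. The following hold uniformly over $\kappa$-shaped layers.*

*(a) If $\sin\theta/\varepsilon\to\infty$, then $|g(a)-\nabla\Psi(a)|\le2\kappa+o(1)$.*

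*(b) If $0\le\sin\theta\le\varepsilon/R$, then $g(a)$ is bounded, $g_1(a)=\gamma_1+o(1)$, and*
$$g_2(a)\le-\frac K{2\pi}+3\kappa+1+o(1).$$

Part (b) is the barrier. Part (a) shows that it disappears at larger angles, since $\nabla\Psi=(\cos\theta-1,\ \sin\theta+s-1)$ does not involve $K$.

Next we introduce a *reference system*, in which the barrier is replaced by the constraint $q\le0$:

$$\begin{gathered}\alpha'=r_1\gamma_1,\qquad\beta'=r_3\gamma_1,\qquad\gamma_1'=\rho(r_1\alpha+r_3\beta),\\ v'=V+\Lambda'/2,\qquad q'=-V/2-\Lambda',\qquad\gamma_2'=\rho r_2v,\\ \Lambda(t)=\max_{t'\le t}\sigma\Big(-\tau-\tfrac12\int_0^{t'}V\Big).\end{gathered}\tag{3}$$

Here $r=(s-\gamma_1\alpha,\,-s-\gamma_2v,\,1-\gamma_1\beta)$ and $V=r_2\gamma_2$. The state $X=(\alpha,\beta,\gamma_1,v,q,\gamma_2)$ starts at $(M,M^{-1/2},K,v_0,-\tau,s)$.

**Lemma 5.** *System (3) has a unique solution $X^*$. It has the following properties, with implicit constants independent of $M$.*

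*(a) On $[0,2]$, we have $\alpha=M+O(M^{-1})$, $\beta=M^{-1/2}+O(M^{-1})$, $r_3=1+O(M^{-1/2})$ and $r_1<0$. For $t\in[1/M,2]$,*
$$r_1=O(M^{-3/2}),\qquad\int_0^t|r_1|\alpha=\Delta+O(M^{-1/2}).$$

*(b) We have $q\le0$, with equality exactly on an interval $[t_1,t_2]$, where $2/M\le t_1\le\tau$ and $t_2\le1$. At all times, $2h\le v\le v_0+1$ and $|r_2|,|V|\le v_0+1$. After $t_2$, we have $s\gamma_2<0$, $V>0$ and $\rho v^2>\gamma_2^2$.*

*(c) If $s=-1$, then $\beta$ crosses zero with negative derivative at a finite time, and $\alpha>0$ up to that time.*

Once every sample activates at most one first-layer neuron, the two neurons evolve independently. The next lemma handles this phase.

**Lemma 6.** *Let $S$ be a set of samples with a common label $\bar y$ and input Gram matrix $\Gamma$. From a bounded grid time $t_0$ on, train the network reduced to first-layer neuron $j$ on the samples in $S$. Put $\mu=(A_j\cdot x_i)_{i\in S}$ and $\gamma=\bar y\gamma_j$.*

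*Suppose that at $t_0$ every $b_{pj}$ has moved by $O(\varepsilon)$, and that $(\mu,\gamma)(t_0)$ tends to a point with $\rho\mu^\top\Gamma^{-1}\mu>\gamma^2$. Suppose also that the solution of*
$$\mu'=\gamma\Gamma\bar r,\qquad\gamma'=\rho\,\mu\cdot\bar r,\qquad\bar r=\mathbf 1-\gamma\mu\tag{4}$$
*from that point reaches $\{\gamma\ge0\}$, with $\mu$ entrywise positive up to and including that time.*

*Then $(\mu,\gamma)(t_0+\cdot)$ tends to this solution uniformly on $[0,\infty)$, and $\mu$ stays positive. The residuals decay exponentially, with constants uniform along the sequence.*

The last two lemmas describe the two sides of the threshold.

**Lemma 7.** *Suppose $\eta/\varepsilon\to0$. If $s=1$, then $L$ decays exponentially with uniform constants. If $s=-1$, then $L(t)\ge1/2$ for all $t\ge2$.*

**Lemma 8.** *Suppose $\eta>0$.*

*(a) In the auxiliary run where neuron 2 is kept inactive on $x_3$, we have $q'\ge2$ on $[0,2\tau]$.*

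*(b) Let $t_+$ be the first grid time with $q>0$, and suppose $q(t_+)/\varepsilon\to\infty$. If $s=1$, then $L(t)\ge1/2$ for all $t\ge2$. If $s=-1$, then along a subsequence $L$ decays exponentially with uniform constants.*

### D. Finalizing the Proof

*Proof of Theorem 2.* For all sufficiently small $\delta$, the following hold for every $\delta$-regular initialization with $m\ge1/\delta$ and every $\eta\le\delta$:

- the conclusion of Lemma 7, if $\eta\le\delta\varepsilon$;
- the conclusion of Lemma 8(a), if $\eta>0$;
- the conclusion of Lemma 8(b), if $\eta>0$ and $q(t_+)>\varepsilon/\delta$.

Here exponential decay means $L(t)\le\delta^{-1}e^{-\delta t}$. Indeed, a sequence of counterexamples with $\delta\to0$ would contradict these lemmas. Fix such a $\delta\le\tau/2$, and let $\mathcal E$ be the event of $\delta$-regularity. Lemma 3 supplies $p_0$, and part 1 follows.

For part 2, we bound the conditional probability that $q(t_+)\le\varepsilon/\delta$. We may assume $\varepsilon/\delta<\eta$, since otherwise the claim is vacuous for large $C$. Condition on $\mathcal E$, on $B(0)$ and $w$, and on all initial preactivations other than $q(0)$. Then $q(0)$ has a density on $[-\tau-\delta,-\tau+\delta]$ that is bounded by a constant (see the proof of Lemma 3).

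Up to $t_+$, the run agrees with the auxiliary run. In the latter, $q(k\eta)=q(0)+\Pi_k$, where $\Pi_k$ does not depend on $q(0)$. By Lemma 8(a), $t_+\le2\tau$, and the values $\Pi_k$ with $k\eta\le2\tau$ are at least $2\eta$ apart.

The bad values of $q(0)$ lie in the intervals $(-\Pi_k,-\Pi_k+\varepsilon/\delta]$. At most $3\delta/\eta$ of these meet the range of $q(0)$, and their total length is at most $3\varepsilon/\eta$. The bad event thus has conditional probability $O(\varepsilon/\eta)$. Undoing the rescaling changes only the constants. ∎

## V. Conclusion

For every fixed $h_1\ge2$, gradient flow and gradient descent with a small constant step can have opposite outcomes, with probability bounded away from zero as $h_2\to\infty$. In our examples the threshold is $\eta=\Theta(h_2^{-1/2})$. Until the outcome is decided, features and backpropagated gradients are bounded independently of $h_2$. Hence $\eta\|H\|=O(\eta)$ during that time, and the usual stability condition does not detect the transition.

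Several questions remain open.

- Our constant $p_0$ is very small and is not explicit. We do not know how often the effect occurs on natural data.
- The exponent $1/2$ is sharp for our examples. Other data might require still smaller steps.
- Theorem 2 does not cover steps larger than $c$, or first-layer widths that grow with $h_2$.

## Appendix A. Omitted Proofs

We use two observations about sequences of runs. First, almost everywhere,

$$\gamma_j'=\varepsilon^2\sum_p1\{b_{pj}(t)>0\}\sum_ir_i\chi_p(z_i)z_{ij}.\tag{5}$$

If every $b_{pj}$ has moved by $O(\varepsilon)$, then by (R4) only $O(1/\varepsilon)=o(m)$ of them can have changed sign. By (R3), a sample with $z_i$ parallel to $e_j$ therefore contributes $(\rho+o(1))r_iz_{ij}$ to (5). The same holds when $z_i$ is within angle $O(\varepsilon)$ of $e_j$ and the $b_p$ are bounded.

Second, suppose (2) holds with $r_1<0$ up to time $t$. With integrands evaluated at grid times, put

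$$I_1=\int_0^t|r_1|\alpha,\qquad I_2=\int_0^t\big(|r_2||z_2|+|r_3||z_3|\big).$$

Then at time $t$ the layer is $\kappa$-shaped with

$$\kappa=|I_1-\Delta|+I_2.\tag{6}$$

To see this, take $d_p=(\Delta/I_1)\int_0^t|r_1|\alpha\chi_p(e_1)$. A neuron with $b^0_{p1}<-I_2\varepsilon$ is never active on $e_1$, and one with $b^0_{p1}>(I_1+I_2)\varepsilon$ always is.

### Proof of Proposition 1

We use the original units. The first-layer part of $H$ is the Hadamard product of the input Gram matrix with the Gram matrix of the vectors $\partial f(x_i)/\partial(Ax_i)$. The former has least eigenvalue $1/2$. Averaging over $w$ and using the symmetry $B_p\mapsto-B_p$, each diagonal entry of the latter has mean $1/(4h_1)$. The Schur product theorem gives the bound on $\lambda_0$.

With probability $2^{-h_1}$, all $A_j\cdot x_1$ are negative. They then never change, since $x_1\perp x_2,x_3$. ∎

### Proof of Lemma 3

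For each row $A_j$, the vector $(A_j\cdot x_i)_i$ has a continuous positive density inside an ellipsoid. For large $M$, both targets in (R1) are interior points. So (R1) has a positive probability that does not depend on $m$, and it is independent of (R2)–(R4).

Condition (R3) has probability tending to one by the Glivenko–Cantelli theorem.

For (R4), let $b$ have the law of $b_p^0$. Rotation invariance gives

$$\mathbb E\big[1\{b\cdot a\in\varepsilon J\}\,\sigma(\pm b\cdot a^\perp)\ \big|\ |b|\big]=\frac{\big|\varepsilon J\cap[-|b|,|b|]\big|}{2\pi}.$$

Hence the weighted sum in (R4) has mean $\rho|J|/(2\pi)+o(1)$. The density of $b\cdot a$ near zero is at most $\sqrt h/R$, so the scaled count has mean at most $|J|/2$.

Both sums have independent terms of size $O(\varepsilon)$ and total variance $O(\varepsilon)$. By Bernstein's inequality, any fixed deviation has probability $e^{-\Omega(1/\varepsilon)}$. Take a union bound over $m$ equally spaced directions and a fine finite grid of endpoints in $[-2/\delta,2/\delta]$. Rotating $a$ by at most $2\pi/m$ changes each $Y_p$ by $o(1)$ and each $T_p$ by $O(1/m)$. Sandwiching $J$ between grid intervals now gives (R4) with probability tending to one.

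For (R2), we use two standard facts. A bounded, suitably measurable VC-subgraph class is Donsker [13, Sections 2.5–2.6]. A centered Gaussian measure on a separable Banach space gives positive mass to every ball centered in its Cameron–Martin space [14, Theorem 3.6.1].

By the first fact, $g^0$ converges in law, in the uniform norm, to a centered Gaussian process with continuous paths. The Cameron–Martin space of this process contains

$$a\mapsto\mathbb E[\varphi(b)\,b\,1\{b\cdot a>0\}]=\nabla U_\varphi(a),\qquad U_\varphi(a)=\mathbb E[\varphi(b)\sigma(b\cdot a)],$$

for every bounded $\varphi$. If $\varphi$ is a continuous function of the angle of $b$, then on the unit circle

$$U_\varphi''+U_\varphi=\frac{\mathbb E|b|}{2\pi}\big(\varphi(\theta-\pi/2)+\varphi(\theta+\pi/2)\big).$$

Choose $\varphi$ so that this equals $\Phi''+\Phi$ on $[0,\pi/2]$. Then $\Phi-U_\varphi$ is linear on the quadrant. Every linear function is also attained, because $\varphi(b)=u\cdot b$ gives $U_\varphi(a)=\frac14\mathbb E|b|^2\,u\cdot a$.

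Thus $\nabla\Phi$ lies in the Cameron–Martin space. By the second fact and the portmanteau theorem, the probability of (R2) has positive limit inferior. ∎

### Proof of Lemma 4

Take $|a|=1$. Put $D=\Delta+\kappa$, $\xi=\sin\theta/\varepsilon$, $\chi_p=\chi_p(a)$ and $\chi_p^0=1\{Y_p>0\}$. A *flip*, meaning $\chi_p\ne\chi_p^0$, requires $|Y_p|\le D$. So there are $O(1/\varepsilon)$ flips. Write

$$g(a)-g^0(a)=\varepsilon\sum_pw_p(b_p-b_p^0)\chi_p+\varepsilon\sum_pw_pb_p^0(\chi_p-\chi_p^0).$$

For all but $o(m)$ neurons, $d_p\chi_p=\Delta1\{b^0_{p1}>0,\ Y_p>0\}$. By (R3), the first sum is within $\kappa+o(1)$ of $-K(1-\theta/\pi)e_1$.

Since $b_p^0=\varepsilon Y_pa+T_pa^\perp$, the second sum equals $Za^\perp+o(1)$, where

$$Z=\varepsilon\sum_pw_pT_p(\chi_p-\chi_p^0)=O(1).$$

In particular, $g(a)$ is bounded. To evaluate $Z$, we use

$$b_p\cdot a/\varepsilon=Y_p-w_pd_p\cos\theta+E_p\cdot a,\qquad b^0_{p1}/\varepsilon=Y_p\cos\theta-T_p\xi.\tag{7}$$

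(a) Consider the neurons with $|Y_p|\le D$. Those with $|T_p|\le2D/\xi$ contribute $o(1)$. For the others, (7) gives $d_p=\Delta1\{T_p<0\}$. Hence

$$\chi_p=1\{Y_p>w_p\Delta\cos\theta\,1\{T_p<0\}\},$$

unless $Y_p$ is within $\kappa$ of this threshold. By (R4), these exceptions change $Z$ by at most $4\rho\kappa/\pi+o(1)\le\kappa+o(1)$.

The remaining flips have $T_p<0$ and $Y_p$ between $0$ and $w_p\Delta\cos\theta$. Each contributes $\varepsilon|T_p|$. Summing over both signs of $w_p$ gives $|Z-K\cos\theta/\pi|\le\kappa+o(1)$. The claim follows from (R2) and

$$\nabla\Phi-\nabla\Psi=K(1-\theta/\pi)e_1-(K\cos\theta/\pi)a^\perp.$$

(b) Now $|T_p|\xi\le1$ and $\theta\to0$. If $Y_p<-\kappa-2$, then (7) gives $d_p=0$, so there is no flip. If $Y_p>\kappa$ and $w_p=-1$, there is no flip either. The neurons with $Y_p\in[-\kappa-2,\kappa]$ contribute at most $\kappa+1+o(1)$ to $Z$.

Every other flip has $w_p=1$ and $0<Y_p\le D$, and contributes at most $\varepsilon\sigma(-T_p)$. Therefore

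$$Z\le\frac{\rho D}{2\pi}+\kappa+1+o(1)\le\frac K{2\pi}+2\kappa+1+o(1).$$

Since $\partial_2\Phi(e_1)=s-1-K/\pi\le-K/\pi$, the bound on $g_2$ follows.

Finally, $g_1(a)-\gamma_1=\varepsilon\sum_pw_pb_{p1}(\chi_p-1\{b_{p1}>0\})$. A nonzero term has $|b_{p1}|\le|b_{p2}|\tan\theta=O(\varepsilon)$. There are $O(1/\varepsilon)$ such terms, so this difference is $O(\varepsilon)$. ∎

### Proof of Lemma 5

The map $V\mapsto\Lambda$ is Lipschitz from $L^1$ to the uniform norm, so Gronwall's inequality gives uniqueness. The first two lines of (3) are independent of each other. The first is a gradient flow of $(r_1^2+r_3^2)/2$ in a constant metric, so its solution is global. We construct the solution of the second in (b).

(a) Put $N^2=\alpha^2+\beta^2$. Then $\rho N^2-\gamma_1^2$ is constant, and $\gamma_1'=\rho(s\alpha+\beta-\gamma_1N^2)$. For large $M$, it follows that $|\gamma_1|\le K$ and $N^2=M^2+O(1)$ at all times. Consequently,

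$$|\gamma_1(t)|\le Ke^{-\rho M^2t/2}+O(M^{-1}),\qquad\int_0^2|\gamma_1|=O(M^{-1}).$$

The equation $\beta'=\gamma_1-\gamma_1^2\beta$ gives the estimate for $\beta$, and those for $\alpha$ and $r_3$ follow. Next,

$$r_1'=-(\gamma_1^2+\rho\alpha^2)r_1-\rho\alpha\beta r_3,\qquad r_1(0)=s-KM<0.$$

So $r_1<0$ and $|r_1(t)|\le(KM+1)e^{-\rho M^2t/2}+O(M^{-3/2})$. The last estimate follows from $\int_0^t|r_1|\alpha=(K-\gamma_1(t))/\rho+\int_0^tr_3\beta$.

(b) Put $\nu=s\gamma_2$. Then $\nu(0)=1$, $V=-\nu(1+\nu v)$ and $\nu'=-\rho v(1+\nu v)$. Initially $-V/2>10$. Choose $\tau$ so small that the system with $\Lambda=0$ has $-V/2\ge5$ on $[0,2\tau]$. Then $q$ reaches zero at a time $t_1\in(0,\tau]$ independent of $M$.

After $t_1$, and as long as $\nu>0$, we have $q=0$ and $v'=3V/4$. Thus $(v^2)'\ge(\nu^2)'/\rho$ whenever $\nu\ge0$. This gives $v^2\ge v_0^2-2h\ge4h^2$, and hence $\nu'\le-1$. So $\nu$ vanishes at a time $t_2\le1$.

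After $t_2$, take $\Lambda$ constant. The quantity $1+\nu v$ starts at $1$ and satisfies

$$(1+\nu v)'=-(\nu^2+\rho v^2)(1+\nu v),$$

so it stays in $(0,1)$. Hence $\nu<0$ and $V>0$, so $v$ increases and $q$ decreases. Also $\rho v^2-\nu^2=\rho v(t_2)^2>0$. Together with $|\nu|<1/v$, this gives the stated bounds.

(c) By (a), $\gamma_1(2)<-1/(2M)$. While $0\le\beta\le1$, we have $\alpha=M+O(M^{-1})$, so $\gamma_1'<0$ whenever $\gamma_1=-1/(2M)$. Thus $\beta'=\gamma_1(1-\gamma_1\beta)\le-1/(2M)$ from time $2$ until $\beta$ vanishes. ∎

### Proof of Lemma 6

Along (4), the quantity $Q=\rho\mu^\top\Gamma^{-1}\mu-\gamma^2>0$ is constant. So $|\mu|$ is bounded away from zero. Once $\gamma\ge0$, positivity persists. Indeed, $\gamma'>0$ at $\gamma=0$. Also $\mu_i'\ge\gamma/2$ at $\mu_i=0$, because $|S|\le2$ and the off-diagonal entries of $\Gamma$ are $0$ or $-1/2$.

We have

$$\bar r'=-(\gamma^2\Gamma+\rho\mu\mu^\top)\bar r.\tag{8}$$

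Thus $\gamma|\mu|$ is bounded, and conservation of $Q$ bounds both $\gamma$ and $|\mu|$. The inequality $\gamma'\ge\rho|\mu|(1-\gamma|\mu|)$ shows that $\gamma$ is eventually bounded away from zero. By (8), $\bar r$ decays exponentially. The solution converges to a point with $\mu_i=1/\gamma>0$, where the matrix in (8) has least eigenvalue $\lambda>0$.

By (2) and (5), the run satisfies (4) up to an error $o(1)|\bar r|$. This holds as long as $(\mu,\gamma)$ is bounded, $\mu$ is positive, and the $b_{pj}$ have moved by $O(\varepsilon)$. The error includes the discretization error $O(\eta)|\bar r|$. By Gronwall's inequality, the run tends to the solution of (4) on every bounded interval.

In a small ball around the limit point, the run therefore has $|\bar r|'\le-\lambda|\bar r|/2$. The speeds of $(\mu,\gamma)$ and of each $b_{pj}/\varepsilon$ are $O(|\bar r|)$. Start from a sufficiently late fixed time. Integrating these speeds shows that the run never leaves the ball, and that each $b_{pj}$ moves by at most a further $\varepsilon$. The estimates thus hold forever. Since the ball can be arbitrarily small, the convergence is uniform. ∎

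### Proof of Lemma 7

*The interval $[0,2]$.* Choose $\ell>0$ with $\eta=o(\ell)$ and $\ell=o(\varepsilon)$, and fix a small $\zeta>0$. Stop the run when $t=2$, or $|X-X^*|=\zeta$, or $q=\ell$, or $\max_p|b_p|=2R$.

Before the stop, (2) holds, $\beta$ is bounded away from zero, and

$$|f(x_3)-\gamma_1\beta|\le2Rm\varepsilon\ell=o(1).$$

For small $\zeta$, Lemma 5 gives $r_1<0$, $r_3\ge1/2$ and $|V|\le v_0+2$. Residuals and features are bounded, so every $b_p$ moves by $O(\varepsilon)$. This excludes the last stopping condition.

Suppose $q(\bar t)\ge0$. For small $\zeta$, this forces $\bar t\ge t_1/2\ge1/M$. By (6) and Lemma 5, the layer is then $\kappa_0$-shaped. The angle of $z_3$ is $o(\varepsilon)$, so Lemma 4(b) and the choice of $K$ give

$$g_2(z_3)\le-2(v_0+2).$$

Hence $F_2\le0$ throughout, and $q'<0$ whenever $q(\bar t)>0$. It follows that $q\le O(\eta)<\ell$.

By (2), (5) and Lemma 4(b), the stopped paths are uniformly Lipschitz. Any subsequential limit satisfies the differential equations in (3), with $\Lambda$ replaced by the limit of $-\int F_2$. This function is nondecreasing and is constant on intervals where $q<0$. Since also $q\le0$, Skorokhod's formula [15] identifies it with $\Lambda$.

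The limit is therefore $X^*$, which excludes the condition $|X-X^*|=\zeta$. So $X\to X^*$ uniformly on $[0,2]$.

*After time $2$.* At time $2$, neuron 1 is active exactly on $\{x_1,x_3\}$ and neuron 2 exactly on $\{x_2\}$. They evolve independently while $q<0$ and $A_1\cdot x_2<0$. Lemmas 5(b) and 6, applied to neuron 2, show that $r_2$ decays exponentially and that

$$q(t)=q(2)-\frac{v(t)-v(2)}2\le q^*(2)+o(1)<0.$$

Since $A_1\cdot x_2+\beta/2$ is constant, the other condition holds provided $\beta\ge-o(1)$.

If $s=1$, Lemma 6 applies to neuron 1 with $S=\{1,3\}$, because $\gamma_1^*(2)=(1-r_1)/\alpha$ is positive and $O(M^{-1})$. Thus $\beta>0$ forever, and $L$ decays exponentially.

If $s=-1$, note that $\beta$ does not move while it is negative. A flow therefore has $\beta\ge0$. For $\eta>0$, Gronwall's inequality and Lemma 5(c) show that $\beta$ becomes nonpositive in bounded time and at bounded speed. It then stays at a value of size $O(\eta)$.

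In both cases, for all $t\ge2$ we have $f(x_1)=\gamma_1\sigma(\alpha)$ and $f(x_3)=\gamma_1\sigma(\beta)$. These outputs cannot have opposite signs, while their labels are $-1$ and $1$. Hence $L\ge1/2$. ∎

### Proof of Lemma 8

(a) By (2), (5) and Gronwall's inequality, the auxiliary run tends on $[0,2\tau]$ to the solution of (3) with $\Lambda=0$. For that solution, $q'=-V/2\ge5$. This proves (a). It also gives $t_+\to t_1$ and $X(t_+)\to X^*(t_1)$.

(b) *Sample 3 leaves neuron 1.* By (6) and Lemma 5, the layer at $t_+$ is $\kappa$-shaped with

$$\kappa\le(v_0+1)^2\tau+O(M^{-1/2})+o(1).$$

We claim that the following hold on $[t_+,t_++\tau]$, up to and including the first grid time with $\beta\le0$:

$$\kappa\le\tfrac1{300},\quad|z_3|\le\tfrac16,\quad|v-v_0|\le\tfrac12,\quad|\alpha-M|\le1,\quad|r_1|\le\tfrac1M,\quad q\ge q(t_+).\tag{9}$$

While (9) holds, Lemma 4(a) applies to $z_3$ and to $e_2$, with error at most $1/100$. It gives $|g(z_3)|\le3$, $r_3\in[1/2,3/2]$ and $|\gamma_2-s|\le1/100$. Since $v_0\ge20$, we obtain $-V/2\ge10$ and $|F_2|\le9/2$. So $q'\ge5$, which preserves the last condition.

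The speeds of $z_3$ and $v$ are bounded in terms of $v_0$ alone. So is $\sum_i|r_i||z_i|$, which bounds the growth rate of $\kappa$. The first three conditions therefore persist when $\tau$ is small and $M$ is large. The fourth persists because $\alpha'=r_1(s-r_1)/\alpha=O(M^{-2})$.

For the fifth, sample 3 contributes at most $2\rho|r_3||z_3|\le\rho/2$ to $|\gamma_1'|$ in (5). Hence

$$\big|r_1'+(\gamma_1^2+\rho\alpha^2)r_1\big|\le\rho\alpha/2+o(1).$$

So $|r_1|$ is decreasing whenever it equals $1/M$, and it starts below that value by Lemma 5(a). This proves (9).

For large $M$, we have $\beta(t_+)\le\tau/100$. While $\beta$ is positive,

$$\beta'\le r_3\big(\cos\theta-1+\tfrac1{100}\big),$$

where $\theta$ is the angle of $z_3$. Thus $\beta\le\tau/40$ throughout. After time $t_++\tau/2$ we have $q\ge5\tau/2$, so $\cos\theta\le1/2$ and $\beta'\le-1/5$. Therefore $\beta\le0$ at some first grid time $t_0\le t_++\tau<2$. The overshoot is $O(\eta)$, so $A_1\cdot x_2$ is still negative.

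From $t_0$ on, every update of $A_1$ is a multiple of $x_1$. Neuron 1 therefore stays inactive on $x_2$ and $x_3$, and forever

$$f(x_2)=\gamma_2\sigma(v),\qquad f(x_3)=\gamma_2\sigma(q).$$

If $s=1$, the corresponding labels are $-1$ and $1$, so $L\ge1/2$.

*Convergence when $s=-1$.* Pass to a subsequence along which $X(t_0)$ converges. The limit has $q>0$, because $q'\ge5$ and $\beta$ needs a time bounded away from zero to vanish. Neuron 2 stays inactive on $x_1$, so the two neurons evolve independently. By (9), Lemma 6 applies to neuron 1 with $S=\{1\}$.

For neuron 2, take $S=\{2,3\}$ and $\mu=(v,q)$. The inequality $\rho\mu^\top\Gamma^{-1}\mu>\gamma_2^2$ follows from $v_0\ge10h$. It remains to check that, along (4), $\mu$ stays positive until $\nu=-\gamma_2$ falls from its starting value $\nu_0\in[1/2,2]$ to zero.

While $|v-v_0|\le1$, $|q|\le1$ and $0\le\nu\le2$, we have

$$\nu'=-\rho v_0(1+\nu v_0)\big(1+O(v_0^{-1})\big),\qquad q'=\tfrac\nu2(1+\nu v_0)+O(\nu),\qquad v'=O(1+\nu v_0),$$

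with constants depending only on $h$. Thus $\nu$ decreases at a rate bounded away from zero, and

$$\frac{dv}{d\nu}=O(v_0^{-1}),\qquad-\frac{dq}{d\nu}=\frac{\nu}{2\rho v_0}+O(v_0^{-2}).$$

For large $v_0$, both $v$ and $q$ change by $O(v_0^{-1})$, so they remain in the stated range. Between $\nu_0$ and any $\nu\in[0,\nu_0]$, the increase of $q$ is at least

$$(\nu_0-\nu)\Big(\frac1{8\rho v_0}-O(v_0^{-2})\Big)\ge0.$$

Lemma 6 therefore applies to neuron 2 as well, and $L$ decays exponentially. ∎
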